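# Mean-variance equilibria with dynamic attention and two hidden regimes: convergence of the Markov chain approximation for flat fees and for log-wealth

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mean-variance investor chooses a long-only portfolio and the precision of a signal about a hidden two-state Markov chain. The cost of precision is increasing and strongly convex. It is either a flat fee, with a regime-independent interest rate, or proportional to wealth, with the criterion applied to log-wealth. For Lipschitz data, nonsingular volatility and any horizon, we prove that the extended HJB system, reduced to the belief variable, has exactly one bounded classical solution, and that this solution yields an equilibrium. Under a parabolic step-size condition, the subgame perfect equilibrium of the approximating Markov chain converges to it. The error is of first order in the mesh for the value (locally uniformly in interior beliefs), for the portfolio, and for attention (in mean square). No regularity of the equilibrium is assumed. If a proportional cost is combined with the variance of wealth itself, a bear regime rules out solutions that are classical up to maturity.

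**Key words:** Mean-variance equilibrium; Attention; Wonham filter; Extended HJB system; Markov chain approximation; Rate of convergence.

## 1 Introduction

Mean-variance (MV) portfolio selection goes back to Markowitz [13]. Zhou and Yin [19] studied it in markets that switch between regimes. Yang, Yin and Zhang [17] treated regimes observed through noise, using the Wonham filter [16] and the Markov chain approximation method [10].

The variance does not obey the tower property, so a plan that is optimal today may be abandoned tomorrow. One therefore seeks an equilibrium among the investor's successive selves. It is described by an extended HJB system in continuous time [3] and by backward induction in discrete time [4]. The passage between the two is understood only in special cases. Czichowsky [5] proved convergence for portfolio choice with an exogenous flow of information. Nguwi and Privault [14] obtained weak limits when the diffusion coefficient is not controlled.

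The closest result is due to Desmettre [7], who proved first-order convergence of a time discretization with controlled volatility, in any dimension. That theorem assumes that a smooth equilibrium exists, that the diffusion is uniformly elliptic, and that the equilibrium control stays away from the constraints. Existence with controlled volatility is itself delicate. Lei and Pun [12] give a local theory. The recent global results [20, 21] concern costs that depend on the initial time, rather than a variance.

Building on Andrei and Hasler [1], Zhang, Jin, Wei and Yin [18] let an MV investor pay for the precision of her signal. This puts a control in the volatility of the filter. Their main result, [18, Theorem 5], asserts convergence of a Markov chain approximation, without a rate. The discrete value in that theorem is an infimum over all controls, and the proof compares it with the corresponding infimum in continuous time. It thus concerns the precommitted value, which differs from the equilibrium value even for constant coefficients [2].

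The hypotheses of that theorem are also restrictive. Its Assumption (A3) bounds a drift that is affine in wealth, so the drift cannot depend on wealth. Its Assumption (A4) makes a covariance matrix of rank at most two positive definite, so there can be at most two regimes. Even then, (A4) fails when the investor is certain of the regime or holds no stock.

This paper proves convergence to the *equilibrium*. We keep two regimes and a drift independent of the wealth variable. The latter holds for a flat fee with a regime-independent interest rate. It also holds for the proportional cost of [18] when the criterion is applied to log-wealth, as in Dai, Jin, Kou and Xu [6]. We assume Lipschitz data, nonsingular volatility and an increasing, strongly convex cost, such as the quadratic cost used in [18]. For every horizon we obtain the following.

- An equilibrium exists and is unique among regular wealth-independent laws (Theorem 3).
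- Under a parabolic step-size condition, the discrete equilibrium is unique for small mesh. Its value and both controls converge at first order, in the norms of Theorem 5.

Unlike [7], we prove the regularity that we need, discretize space as well as time, and allow a degenerate diffusion and binding constraints. We do not prove convergence when a proportional cost is combined with the variance of wealth itself, which is the combination formulated in [18]. For that combination, Proposition 6 shows that a bear regime rules out solutions that are classical up to maturity.

The separation of the wealth variable follows [2]. The idea of differentiating a one-dimensional equation to obtain divergence form is classical [8]. The triangular form of the error equations is related to the cancellation used in [7]. The main new step is estimate (A.7), which controls the quadratic coupling in the system by a linear Gronwall inequality.

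Section 2 sets out the model and Section 3 the scheme. Section 4 states the main results, Section 5 gives examples, and Section 6 concludes. The two theorems are proved in the appendices.

## 2 Model

Fix $T>0$. Let $W_1$ be a $d$-dimensional Brownian motion and $W_2$ an independent scalar one. The hidden chain has two states and jump rates $q^{12},q^{21}\ge0$. The signal has drift $\zeta_i$ in state $i$, with $\zeta_1\ne\zeta_2$. Its precision, or attention, is $\pi\in[\epsilon,M]$, where $0<\epsilon<M$. The posterior probability $p$ of state 1 satisfies

$$dp=b(p)\,dt+\sqrt\pi\,(\zeta_1-\zeta_2)\beta(p)\,dW_2,\tag{1}$$

where $b(p)=q^{21}(1-p)-q^{12}p$ and $\beta(p)=p(1-p)$. Put $a=\frac12(\zeta_1-\zeta_2)^2\beta^2$. Primes denote derivatives in $p$. Direct calculation gives

$$b'\le0,\qquad -b\beta'\le(q^{12}+q^{21})\beta,\qquad(\pi a\partial_p^2+b\partial_p)(-\log\beta)\le C.\tag{2}$$

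By the last inequality, a filter started in $(0,1)$ stays there.

Let $r(t,i)$, $\theta(t,i)\in\mathbb R^d$ and $\sigma(t,i)\in\mathbb R^{d\times d}$ be the interest rate, excess returns and volatility. A bar denotes the posterior average, for example $\bar r=pr(t,1)+(1-p)r(t,2)$. We use the estimated wealth process of [18]:

$$d\mathcal X=\big(\bar r\mathcal X+\bar\theta^\top\mathsf u-\text{cost}\big)dt+\mathsf u^\top\bar\sigma\,dW_1,\qquad\mathsf u\in\mathbb R^d_+.\tag{3}$$

We consider two cases.

**(F) Flat fee.** The cost is $K(\pi)$ and $r$ does not depend on the regime. Let $X$, $u$ and $\bar K$ be $\mathcal X$, $\mathsf u$ and $K$ multiplied by $\exp\int_t^Tr$. Then $X(T)=\mathcal X(T)$. Set $\iota=0$.

**(L) Log-wealth.** The cost is $K(\pi)\mathcal X$, with $\mathcal X>0$. Let $X=\log\mathcal X$, $u=\mathsf u/\mathcal X$ and $\bar K=K$. Set $\iota=1$.

In both cases $dX=m\,dt+u^\top\bar\sigma\,dW_1$, where

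$$m=\mu(t,p,u)-\bar K(t,\pi),\qquad\mu=\bar\theta^\top u+\iota\big(\bar r-\tfrac12\Sigma\big),\qquad\Sigma=|\bar\sigma^\top u|^2.$$

The investor maximizes $J=\mathsf E_t[X(T)]-\frac\gamma2\mathsf{Var}_t[X(T)]$, with $\gamma>0$. We assume the following throughout.

**(H1)** The functions $r,\theta,\sigma$ are Lipschitz in time, and $\bar\sigma$ is invertible on $[0,T]\times[0,1]$.

**(H2)** The function $K$ is nondecreasing, Lipschitz and strongly convex on $[\epsilon,M]$.

**Definition 1.** A control law $(u,\pi)$ is *regular* if it is a bounded function of $(t,p)$ alone, is locally Hölder on $\mathcal O=[0,T]\times(0,1)$, and is locally Lipschitz in $p$.

**Definition 2.** A regular law with payoff $J$ is an *equilibrium* if

$$\liminf_{\varepsilon\downarrow0}\frac{J-J_\varepsilon}{\varepsilon}\ge0$$

for every $(t,x,p)\in[0,T)\times\mathbb R\times(0,1)$ and every bounded progressively measurable control. Here $J_\varepsilon$ is the payoff from using that control on $[t,t+\varepsilon)$ and the law afterwards.

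Let $\mathscr L^{u,\pi}$ be the time-space generator of $(X,p)$. The extended HJB system [3] is

$$\sup_{u,\pi}\Big\{\mathscr L^{u,\pi}V-\tfrac\gamma2\Sigma G_x^2-\gamma\pi aG_p^2\Big\}=0,\qquad\mathscr L^{\bar u,\bar\pi}G=0,\qquad V=G=x\ \text{ at }t=T,\tag{4}$$

where $(\bar u,\bar\pi)$ attains the supremum. The system printed in [18] has second derivatives in place of the squared first derivatives. Form (4) is the one produced by the variance, as Appendix A.5 confirms.

We look for $V=x+v$ and $G=x+g$, with $v,g$ independent of $x$. Define

$$\Lambda(t,p)=\max_{u\in\mathbb R_+^d}\big(2\bar\theta^\top u-\Sigma\big).$$

By (H1) the maximizer $u_\circ$ is Lipschitz in $(t,p)$. The envelope theorem shows that $\Lambda$ and $\Lambda'$ are Lipschitz too. Since the constraint set is a cone, $\bar\theta^\top u_\circ=|\bar\sigma^\top u_\circ|^2=\Lambda$. Hence $\bar u=u_\circ/(\gamma+\iota)$ maximizes $\mu-\frac\gamma2\Sigma$, and

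$$\ell_1=\mu(\bar u)-\tfrac\gamma2\Sigma(\bar u),\qquad\ell_2=\mu(\bar u)$$

are linear combinations of $\bar r$ and $\Lambda$. Thus $\ell_i$ and $\ell_i'$ are Lipschitz.

Next put

$$H(A)=\max_{\pi\in[\epsilon,M]}\{\pi A-\bar K(\pi)\},\tag{5}$$

suppressing the time variable. The function $H$ is convex. Its derivative in $A$ is the maximizer $\psi(A)$, and both $H$ and $\psi$ are Lipschitz in time and $A$. In the variable $\tau=T-t$, system (4) reduces to

$$\begin{aligned}v_\tau&=bv'+\ell_1+H(A),&A&=a\big(v''-\gamma g'^2\big),\\ g_\tau&=\pi ag''+bg'+\ell_2-\bar K(\pi),&\pi&=\psi(A),\end{aligned}\tag{6}$$

with $v=g=0$ at $\tau=0$. No condition is imposed at $p=0,1$.

## 3 Discrete-time approximation scheme

Let $h$ be the space step and $k$ the time step, with $1/h$ and $T/k$ integers. Let $U_0=\{u\in\mathbb R^d_+:|u|\le R_0\}$, where $R_0\ge\max|\bar u|$ is fixed. We use the nearest-neighbor transition rule of [10, 18] on $h\mathbb Z\times\{0,h,\dots,1\}$. Under $(u,\pi)\in U_0\times[\epsilon,M]$, the moves at time $t_n=nk$ have probabilities

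$$\mathsf P(x\to x\pm h)=\frac k{h^2}\Big(\frac\Sigma2+hm^\pm\Big),\qquad\mathsf P(p\to p\pm h)=\frac k{h^2}\big(\pi a+hb^\pm\big).\tag{7}$$

Otherwise the chain stays where it is. These are probabilities when $k/h^2$ is small, and $p$ never leaves $[0,1]$.

By the law of total variance, the Markov subgame perfect equilibria of the chain are given by the recursion [4]

$$V_n^h=\max_{u,\pi}\Big\{\mathsf E_n^{u,\pi}V^h_{n+1}-\tfrac\gamma2\mathsf{Var}_n^{u,\pi}G^h_{n+1}\Big\},\qquad G_n^h=\mathsf E_n^{u^h,\pi^h}G^h_{n+1}.\tag{8}$$

Here $(u^h,\pi^h)$ is a maximizer, and both functions equal $x$ at time $T$.

For a function $z$ on the $p$-grid, let $D_+z$ and $D_-z$ be its forward and backward difference quotients. A quotient that would leave the grid is set to zero. Put

$$\Delta z=\frac{D_+z-D_-z}h,\qquad\mathcal L^\pi z=\pi a\Delta z+b^+D_+z-b^-D_-z,\qquad\|z\|^2=h\sum_jz(jh)^2.$$

Suppose that $V^h_{n+1}=x+\hat v$ and $G^h_{n+1}=x+\hat g$. Then

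$$\mathsf E_n^{u,\pi}G^h_{n+1}=x+\hat g+kZ,\qquad Z=m+\mathcal L^\pi\hat g.$$

The expression maximized in (8) equals

$$x+\hat v+k\Big\{\mathcal L^0\hat v-\tfrac{\gamma h}2\big[b^+(D_+\hat g)^2+b^-(D_-\hat g)^2\big]+\Phi(u,\pi)\Big\},\tag{9}$$

where

$$\begin{aligned}\Phi&=m-\tfrac\gamma2\Sigma+\pi\hat A-\tfrac{\gamma h}2|m|+\tfrac{\gamma k}2Z^2,\\ \hat A&=a\Big(\Delta\hat v-\tfrac\gamma2\big[(D_+\hat g)^2+(D_-\hat g)^2\big]\Big).\end{aligned}\tag{10}$$

## 4 Approximation of equilibrium controls

### 4.1 The continuous-time equilibrium

**Theorem 3.** *Assume (H1) and (H2), in case (F) or (L). For every $T>0$, system (6) has exactly one bounded solution with $v,g\in C^{1,2}(\mathcal O)$. Both functions extend continuously to $p\in[0,1]$, and for $z=v,g$,*

$$\sup_{\mathcal O}\big(|z'|+a|z''|\big)+\sup_\tau\int_0^1z''^2\,dp+\iint_{\mathcal O}\big(\beta^2z'''^2+z_\tau'^2\big)\,dp\,d\tau<\infty.\tag{11}$$

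*The law $(\bar u,\bar\pi)$, with $\bar\pi=\psi(A)$, is the only regular equilibrium. Its value is $V=x+v$, and $\mathsf E_t[X(T)]=G=x+g$.*

### 4.2 Stability and convergence of the chain

The one-sided differences add a diffusion of size $h|b|$ to the filter. We therefore measure errors with the weight

$$\omega(p)=\beta^2+h\big(q^{21}(1-p)+q^{12}p\big)+h^2.$$

Define

$$\mathsf D_1z=\sqrt\omega\,\big(|D_+z|+|D_-z|\big),\qquad\mathsf D_2z=\omega|\Delta z|,\qquad\mathcal E(z)=h\sum_{j<1/h}\omega\big(jh+\tfrac h2\big)\big(D_+z(jh)\big)^2.$$

The function $\sqrt\omega$ is Lipschitz uniformly in $h$ and is at least $h$. Its values at neighboring points are therefore comparable, and $\mathcal E(z)\asymp\|\mathsf D_1z\|^2$. Here and below, constants do not depend on $h$ or $k$.

**Lemma 4.** *There are $c_0,c_1,C>0$ with the following property. If $k\le c_0h^2$, then for all grid functions $z,f$ and every grid function $\pi$ with values in $[\epsilon,M]$,*

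$$\mathcal E\big(z+k(\mathcal L^\pi z+f)\big)+c_1k\|\mathsf D_2z\|^2\le(1+Ck)\,\mathcal E(z)+Ck\|f\|^2.$$

*Proof.* Write $y_\pm=D_\pm z$ and $\bar y=(y_++y_-)/2$. Then

$$R:=\mathcal L^\pi z+f=\nu\Delta z+b\bar y+\tilde f,\qquad\nu=\pi a+\tfrac h2|b|+h^2,\qquad\tilde f=f-h^2\Delta z.$$

We have $|\tilde f|\le|f|+\mathsf D_1z$. Moreover $\nu\asymp\omega$, because

$$|b|\le q^{21}(1-p)+q^{12}p\le|b|+C\beta.$$

Let $\omega_\pm=\omega(p\pm h/2)$. At an endpoint, give the missing weight the value of the other one. Put $\dot\omega=(\omega_+-\omega_-)/h$. Since $\dot\omega=2\beta\beta'+O(h)$, (2) gives

$$|\dot\omega|\le C\sqrt\omega,\qquad-b\dot\omega\le C\omega.$$

Summation by parts yields

$$\mathcal E(z+kR)-\mathcal E(z)=-2kh\sum RS+k^2\mathcal E(R),\qquad S=\frac{\omega_+y_+-\omega_-y_-}h=\frac{\omega_++\omega_-}2\Delta z+\dot\omega\bar y.$$

By Young's inequality,

$$-(\nu\Delta z+\tilde f)S\le-c(\mathsf D_2z)^2+C\big((\mathsf D_1z)^2+f^2\big).$$

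For the remaining term we use the identity

$$-2b\bar yS=-\frac bh\big(\omega_+y_+^2-\omega_-y_-^2\big)-b\dot\omega\bar y^2+\frac{h^2}4b\dot\omega(\Delta z)^2.$$

The first term on the right, summed with weight $h$, equals $b'\mathcal E(z)\le0$. The second is at most $C(\mathsf D_1z)^2$. The third is at most $C\,\mathsf D_1z\,\mathsf D_2z$, since $h|b|\le\omega$, and is handled by Young's inequality. Finally,

$$k^2\mathcal E(R)\le Ck^2h^{-2}\|\sqrt\omega R\|^2\le Cc_0k\big(\|\mathsf D_2z\|^2+\mathcal E(z)+\|f\|^2\big).$$

Taking $c_0$ small completes the proof. ∎

We regard $u^h$ and $\pi^h$ as constant in time on each interval $[t_n,t_{n+1})$.

**Theorem 5.** *Assume (H1) and (H2), in case (F) or (L), and let $T>0$. There are $h_0,c_0,C>0$ such that, for $h\le h_0$ and $k\le c_0h^2$, the maximizers in (8) are unique and independent of $x$. At every grid point,*

$$|V^h-V|+|G^h-G|\le Ch\,\omega(p)^{-1/4},\qquad|u^h-\bar u|\le Ch.\tag{12}$$

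*Moreover,*

$$\Big(\int_0^Th\sum_{0<jh<1}|\pi^h-\bar\pi|^2(t,jh)\,dt\Big)^{1/2}\le Ch.\tag{13}$$

The error in the value is thus $O(h)$ on compact subsets of $0<p<1$. On all of $[0,1]$ it is $O(h^{1/2})$, and it is $O(h^{3/4})$ when both jump rates are positive.

## 5 Examples

Consider case (F) with $d=1$, $r=0$, $\sigma=1$, constant excess returns $\theta_1,\theta_2>0$, and $K=K_0\pi^2$.

*The first order is attained.* Let $\theta_1=\theta_2$. Then nothing depends on $p$. We have $\bar u=\theta_1/\gamma$ and $\bar\pi=\epsilon$, and the drift is $\bar m=\theta_1^2/\gamma-K(\epsilon)$. By strong concavity the maximizer of (10) lies within $O(h)$ of $(\bar u,\epsilon)$. Hence

$$V^h-V=-\tfrac\gamma2|\bar m|(T-t)h+O(h^2).$$

*Attention need not be constant.* Let $\theta_1\ne\theta_2$. At maturity $\bar\pi=\epsilon$. If $\bar\pi\equiv\epsilon$, then $A$ does not depend on $K_0$, and locally $A=\tau a\ell_1''+O(\tau^2)$ with $\ell_1''>0$. But $\psi(A)=\epsilon$ requires $A\le2K_0\epsilon$, which fails for small $K_0$.

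The next result shows why some restriction such as (F) or (L) is needed in Theorem 3. A proportional cost becomes an income when wealth is negative, and this creates a kink at zero wealth.

**Proposition 6.** *Assume (H1) and (H2). Let the cost in (3) be $K(\pi)\mathcal X$, and take $X=\mathcal X$ and $u=\mathsf u$. Suppose that all components of $\theta(T,i)$ are negative for one regime $i$. Then for no $t_0<T$ does (4) have a solution with $V,G\in C^{1,2}([t_0,T]\times\mathbb R\times(0,1))$.*

*Proof.* Suppose that it does. Choose $p_0\in(0,1)$ at which all components of $\bar\theta(T,p_0)$ are negative. In a small closed box around $(T,0,p_0)$ we have $\bar\theta\le0$, $V_x>0$ and $V_{xx}<\gamma G_x^2$. There the supremum over $u$ is attained at $u=0$.

In the box, $G-x=O(\tau)$ and $G_{pp}=o(1)$ as $\tau=T-t\to0$. Interpolation gives $G_p^2=o(\tau)$. Therefore $\mathscr L^{0,\pi}V\le o(\tau)$ for every $\pi$.

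Start at $(T-\tau,x,p_0)$ with $|x|\le\tau$, and use the constant control $(0,\pi)$. The probability of leaving the box before $T$ is $O(\tau^3)$. Itô's formula gives

$$V(T-\tau,x,p_0)\ge\mathsf E[X(T)]-o(\tau^2)=x+\tau x\big(\bar r(T,p_0)-K(\pi)\big)-o(\tau^2).$$

On the other hand, $w(\tau,p)=V(T-\tau,0,p)$ vanishes at $\tau=0$ and satisfies $w_\tau\le bw'+\max_\pi\pi aw''$ in the box. For large $L$ and $C$, the function $C(|p-p_0|^2+L\tau)^3$ is a supersolution that dominates $w$ on the parabolic boundary. Thus $w(\tau,p_0)\le O(\tau^3)$.

Taking $(x,\pi)=(\tau,\epsilon)$ and $(-\tau,M)$, we find

$$V(T-\tau,\tau,p_0)+V(T-\tau,-\tau,p_0)-2V(T-\tau,0,p_0)\ge\big(K(M)-K(\epsilon)\big)\tau^2-o(\tau^2).$$

The left side is $o(\tau^2)$, because $V_{xx}$ is continuous and vanishes at $T$. Since $K(M)>K(\epsilon)$ by (H2), this is a contradiction. ∎

## 6 Concluding remarks

For two hidden regimes, under (H1) and (H2), backward induction on the approximating chain computes the continuous-time equilibrium in cases (F) and (L). This holds on every horizon, with the first-order bounds of Theorem 5. The proofs use that the belief is one-dimensional and that the cost is strongly convex. They do not cover three or more regimes, or linear costs. For a proportional cost with the variance of wealth, Proposition 6 shows that a general convergence theorem would need a weaker notion of solution.

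## Appendix A. Proof of Theorem 3

### A.1 Classical estimates

Let $Q_\rho=(-\rho^2,0]\times(-\rho,\rho)$, with variables $(s,\xi)$ and parabolic Hölder norms. The cylinders may be cut at an initial time at which the solution vanishes. Fix $\lambda\in(0,1)$ and $\rho<\rho_1\le1$. There is $\vartheta=\vartheta(\lambda)\in(0,1)$ such that the following hold for $z\in C^{1,2}(Q_{\rho_1})$.

**(P1)** ([8]; see also [11, Chapter III].) Suppose that $z_s=\alpha z_{\xi\xi}+\alpha_1z_\xi+f$, with measurable coefficients satisfying $\lambda\le\alpha\le1/\lambda$ and $|\alpha_1|\le1/\lambda$. Then

$$\|z_\xi\|_{C^\vartheta(Q_\rho)}\le C\big(\operatorname{osc}z+\sup|f|\big).$$

This is the De Giorgi–Nash–Moser estimate for the divergence-form equation satisfied by $z_\xi$.

**(P2)** ([15].) Suppose that $z_s=F(s,\xi,z_{\xi\xi})$. Let $F$ be convex in its last argument, with slopes in $[\lambda,1/\lambda]$, and let $\|F(\cdot,\cdot,y)\|_{C^\vartheta}\le N+|y|/\lambda$ for all $y$. Then

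$$\|z_s\|_{C^\vartheta(Q_\rho)}+\|z_{\xi\xi}\|_{C^\vartheta(Q_\rho)}\le C\big(\operatorname{osc}z+N\big).$$

We also use the local Schauder and $L^2$ estimates for linear equations [11, Chapter IV]. Finally, a uniformly parabolic linear or Bellman equation with Hölder coefficients is solvable on a rectangle with zero data on the parabolic boundary. The solution is classical away from the lateral sides [9, 11, 15].

For the equation in (P1), the oscillation is controlled by the spatial oscillation:

$$\operatorname{osc}z\le C\Big(\sup_s\operatorname{osc}_\xi z+\sup|f|\Big).\tag{A.1}$$

Indeed, if $L\rho_1^2>\sup_s\operatorname{osc}_\xi z$, then $\max_\xi(\pm z-L\xi^2)$ is attained at interior points. By the equation, this maximum grows at rate at most $CL+\sup|f|$.

### A.2 Local estimates

Let $\Gamma$ be smooth, with $\Gamma(0)=0$ and derivative in $[0,1]$. We study (6) with $A$ replaced by

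$$A=av''-\gamma\Gamma(ag'^2).\tag{A.2}$$

The original system corresponds to $\Gamma(y)=y$. For now, let $\pi$ in the equation for $g$ be any measurable function with values in $[\epsilon,M]$. Let $(v,g)$ be a bounded classical solution.

Fix $(\tau_0,p_0)\in\mathcal O$, and put $\delta=c_*\beta(p_0)$ with $c_*$ a small constant. Let $P$ solve $P_\tau=-b(P)$ with $P(\tau_0)=p_0$. For $z=v,g$, define on $Q_1$, cut at $\tau=0$ if necessary,

$$\tilde z(s,\xi)=\delta^{-1}z\big(\tau_0+\delta s,\ P(\tau_0+\delta s)+\delta^{3/2}\xi\big),\qquad N_z=1+\sup_s\operatorname{osc}_\xi\tilde z.$$

On this cylinder $\beta\asymp\delta$. The coefficient $\tilde a=a/\delta^2$ is bounded above, bounded away from zero and Lipschitz, all uniformly in $(\tau_0,p_0)$. We have $\tilde z_\xi=\delta^{1/2}z'$ and $\tilde z_{\xi\xi}=\delta^2z''$, and the equations become

$$\begin{aligned}\tilde g_s&=\pi\tilde a\tilde g_{\xi\xi}+\delta b'\xi\tilde g_\xi+\ell_2-\bar K(\pi),\\ \tilde v_s&=H\big(\tilde a\tilde v_{\xi\xi}-\gamma\Gamma(\delta\tilde a\tilde g_\xi^2)\big)+\delta b'\xi\tilde v_\xi+\ell_1.\end{aligned}$$

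Apply (A.1) and (P1) to $\tilde g$. Since $H(A)=H(0)+\tilde\pi A$ for some $\tilde\pi\in[\epsilon,M]$, they apply next to $\tilde v$ on a smaller cylinder, with a source bounded by $CN_g^2$. Then apply (P2), treating the first-order terms as given Hölder functions. We obtain

$$\|\tilde g_\xi\|_{C^\vartheta(Q_{1/2})}\le CN_g,\qquad\|\tilde v_{\xi\xi}\|_{C^\vartheta(Q_{1/2})}\le C\big(N_v+N_g^2\big),\tag{A.3}$$

where $C$ is independent of $\pi$, $\Gamma$ and $(\tau_0,p_0)$. Boundedness of $v,g$ gives $N_v,N_g=O(1/\delta)$. Hence

$$g'^4+v''^2=O(\beta^{-8}).\tag{A.4}$$

Now suppose that $\pi=\psi(A)$. By (A.3), $\pi$ is Hölder on $Q_{1/2}$, and Schauder's estimate gives

$$\|\tilde g_{\xi\xi}\|_{C^\vartheta(Q_{1/4})}\le C(N_v,N_g).\tag{A.5}$$

The spatial difference quotients of $v$ then solve linear equations whose coefficients and sources are locally bounded in $C^\vartheta$. Thus $v'\in C^{2+\vartheta}_{\rm loc}(\mathcal O)$, and $\pi$ is locally Lipschitz in $p$. The local $L^2$ estimate for the difference quotients of $g$ now gives $g'''\in L^2_{\rm loc}(\mathcal O)$.

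### A.3 Estimates up to the boundary

Let $\eta=\big(\beta/(\beta+\varepsilon)\big)^8$ with $\varepsilon>0$, and let $q\in\{2,4\}$. Suppose that $y$ is continuous on $\mathcal O$, vanishes at $\tau=0$, has $y'\in L^2_{\rm loc}$, and solves weakly

$$y_\tau=(\pi ay'+by+\beta F_1)'+F_2.$$

We claim that, with $C$ independent of $\varepsilon$,

$$\int\eta y^q(\tau)+\int_0^\tau\!\!\int\eta\beta^2y^{q-2}y'^2\le C\int_0^\tau\!\!\int\eta\big(y^q+F_1^q+F_2^q\big).\tag{A.6}$$

Take a cutoff $\chi$ with values in $[0,1]$ that is a nondecreasing function of $\beta$, vanishes near $\beta=0$, and satisfies $\beta\,d\chi/d\beta\le C$. For $\phi=\chi^2\eta$, (2) gives

$$\beta|\phi'|\le C\chi\eta,\qquad-b\phi'\le C\eta.$$

Test the equation with $\phi y^{q-1}$. The transport term contributes

$$\int y^q\Big[\big(1-\tfrac1q\big)b'\phi-\tfrac1qb\phi'\Big]\le C\int\eta y^q.$$

By Young's inequality, the other spatial terms together contribute at most

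$$-c\int\phi\beta^2y^{q-2}y'^2+C\int\eta\big(y^q+F_1^q+F_2^q\big).$$

Integrating in time and letting $\chi\uparrow1$ proves (A.6).

We apply (A.6) three times to a bounded solution with $\pi=\psi(A)$.

*First, take $y=g'$ and $q=4$.* Here $F_1=-(\bar K(\pi)-\bar K(\epsilon))/\beta$ and $F_2=\ell_2'$. Comparing $\pi$ with $\epsilon$ in (5), and using $A\le av''$, we get

$$0\le\bar K(\pi)-\bar K(\epsilon)\le(\pi-\epsilon)A\le Ma|v''|.$$

This difference is also bounded. Therefore $F_1^2\le C|v''|$, and

$$\int\eta g'^4(\tau)+\int_0^\tau\!\!\int\eta\beta^2g'^2g''^2\le C\int_0^\tau\!\!\int\eta\big(1+g'^4+v''^2\big).$$

*Second, take $y=v''$ and $q=2$.* Differentiating the equation twice gives

$$v''_\tau=(\pi A'+bv'')'+b'v''+\ell_1''.$$

Moreover,

$$|A'-av'''|\le C\beta\big(|v''|+g'^2+\beta|g'g''|\big).$$

Thus $F_1^2+F_2^2\le C(1+v''^2+g'^4+\beta^2g'^2g''^2)$. The last term is exactly the one controlled in the first application.

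Combining the two inequalities, $E(\tau)=\int\eta(g'^4+v''^2)$ satisfies

$$E(\tau)\le C\int_0^\tau(1+E).$$

By (A.4), $E$ is bounded for each $\varepsilon$. Apply Gronwall's lemma and let $\varepsilon\downarrow0$ to obtain

$$\sup_\tau\int\big(g'^4+v''^2\big)+\iint\Big(\beta^2g'^2g''^2+\beta^2v'''^2+\frac{A'^2}{\beta^2}\Big)\le C.\tag{A.7}$$

The constant depends only on the data, and not on $\Gamma$.

By Hölder's inequality, $N_g\le1+C\delta^{-1}(\delta^{3/2})^{3/4}\le C$. Then (A.3) gives

$$ag'^2\le C_*,\tag{A.8}$$

with $C_*$ independent of $\Gamma$. Since $v$ is bounded, (A.7) also bounds $v'$ and hence $N_v$. Now (A.3) and (A.5) show that $av''$ and $ag''$ are bounded.

*Third, take $y=g''$ and $q=2$.* Here

$$\beta F_1=\pi a'g''+\pi'ag''-(\bar K(\pi))',\qquad F_2=b'g''+\ell_2''.$$

Since $ag''$ is bounded, $|F_1|\le C(|g''|+|A'|/\beta)$, and $\eta g''^2$ is bounded for each $\varepsilon$. From (A.6), (A.7) and Gronwall's lemma,

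$$\sup_\tau\int g''^2+\iint\beta^2g'''^2<\infty.$$

In particular $g'$ is bounded. The once-differentiated equations give $v'_\tau,g'_\tau\in L^2(\mathcal O)$. Thus every bounded classical solution satisfies (11). It is Lipschitz in $(\tau,p)$, so it extends to the closed strip.

### A.4 Existence

Let $z\in C^{1,2}(\mathcal O)$ be bounded, with $z(0,\cdot)=0$, and let $\pi$ take values in $[\epsilon,M]$. The maximum principle, with the penalty $-\log\beta$ from (2), gives

$$|z_\tau-\pi az''-bz'|\le N\quad\Longrightarrow\quad|z|\le N\tau.\tag{A.9}$$

Choose $\Gamma$ bounded, with $\Gamma(y)=y$ on $[0,C_*]$. Given a locally Hölder $\pi:\mathcal O\to[\epsilon,M]$, solve the linear equation for $g$. Then solve the Bellman equation for $v$, with $A$ as in (A.2). In each case we solve with zero lateral data on an increasing sequence of intervals and pass to the limit by the local estimates. The sources are bounded, so the solutions are bounded independently of $\pi$. They are unique by (A.9).

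Put $\mathcal T\pi=\psi(A)$. By (A.3), the $C^\vartheta$ norm of $\mathcal T\pi$ on $[0,T]\times[1/j,1-1/j]$ is at most a constant $C_j$ independent of $\pi$. The functions with values in $[\epsilon,M]$ that obey these bounds form a convex set, compact for locally uniform convergence. The map $\mathcal T$ sends this set to itself.

The map is also continuous. If $\pi_i\to\pi$ in the set, the corresponding pairs $(v_i,g_i)$ are bounded in $C^{2+\vartheta}_{\rm loc}$. Each limit point solves the equations for $\pi$, whose bounded solution is unique.

The Schauder–Tychonoff theorem gives a fixed point. By (A.8), the truncation is inactive there, so we have a solution of (6).

For uniqueness, note that Appendix B uses only (6) and (11). It therefore shows that the same scheme converges to every bounded classical solution. Hence there is only one.

### A.5 The equilibrium property

The law $(\bar u,\bar\pi)$ is regular by A.2. Under this law, Itô's formula and (4) show that $G$ is a martingale and that

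$$V=\mathsf E_t[X(T)]-\tfrac\gamma2\mathsf E_t\int_t^T\big(\Sigma+2\bar\pi ag'^2\big)\,ds=J.$$

Now deviate to a bounded control on $[t,t+\varepsilon)$, and write $Y=(X,p)(t+\varepsilon)$. The law of total variance gives

$$J_\varepsilon=\mathsf E\,V(t+\varepsilon,Y)-\tfrac\gamma2\mathsf{Var}\,G(t+\varepsilon,Y).\tag{A.10}$$

By (11), $\mathscr L^{u,\pi}G$ is bounded. So $G(t+\varepsilon,Y)=G(t,x,p)+I+O(\varepsilon)$, where $I$ is a stochastic integral with $\mathsf EI^2=O(\varepsilon)$. The first equation of (4) gives

$$\mathsf E\,V(t+\varepsilon,Y)\le V(t,x,p)+\tfrac\gamma2\mathsf EI^2.$$

Therefore $J_\varepsilon\le J+O(\varepsilon^{3/2})$, and the law is an equilibrium.

Conversely, take any regular equilibrium. Its first two terminal moments are $x+g$ and $x^2+2xg+w$, where $g$ and $w$ are the bounded classical solutions of the linear equations with sources $m$ and $\Sigma+2mg$. Its value is thus $x+v$, with $v=g-\frac\gamma2(w-g^2)$ bounded and classical. The expression in braces in (4) vanishes at the given law.

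For a constant deviation $(u,\pi)$, (A.10) and a localized Itô formula show that $(J_\varepsilon-J)/\varepsilon$ tends to that expression evaluated at $(u,\pi)$. The limit is nonpositive by Definition 2. So $(v,g)$ solves (6) and the given law attains the maxima. By uniqueness, it is $(\bar u,\bar\pi)$. ∎

## Appendix B. Proof of Theorem 5

Let $(v,g)$ be a bounded solution of (6) that satisfies (11). In this appendix $n$ counts steps backward from $T$, and $\tau_n=nk$. We take $c_0\le1$.

### B.1 Consistency

Let $z=v$ or $g$. For almost every $\tau$, both $z'$ and $az''$ belong to $H^1(0,1)$. The function $az''$ vanishes at the endpoints, since $z''\in L^2$. The equations (6) hold in $L^2(0,T;H^1)$, so they can be integrated in time at every node, including $0$ and $1$.

For $\tau\in(\tau_n,\tau_{n+1})$, define the grid function

$$\varrho(\tau)=h+\sum_{z=v,g}\Big(\sum_\pm|D_\pm z(\tau_n)-z'(\tau)|+|a\Delta z(\tau_n)-az''(\tau)|\Big),$$

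omitting quotients that leave the grid.

At an interior node, $\Delta z$ is an average of $z''$. So at a fixed time and a node $p$,

$$|D_\pm z-z'|+|a\Delta z-az''|\le C\int_{[p-h,p+h]\cap[0,1]}\big(|z''|+|(az'')'|\big).$$

The grid norm of the right side is at most $Ch\big(\|z''\|_{L^2}+\|(az'')'\|_{L^2}\big)$.

For $w=z(\tau)-z(\tau_n)$, we have

$$\|D_\pm w\|+\|a\Delta w\|\le\frac Ch\int_{\tau_n}^{\tau_{n+1}}\|z_\tau'\|_{L^2}.$$

Using (11) and $k\le h^2$, we conclude that

$$\int_0^T\|\varrho(\tau)\|^2d\tau\le Ch^2.\tag{B.1}$$

We also have $|D_\pm g|+a|\Delta g|\le C$. At distance at least $2h$ from the endpoints, the bound on $a\Delta g$ follows from that on $ag''$. At the other nodes, use $a\le Ch^2$ and $|\Delta g|\le C/h$.

### B.2 One step of the recursion

Suppose that the discrete solution at step $n$ has the form $(x+\hat v,x+\hat g)$. Put $e_v^n=\hat v-v(\tau_n)$ and $e_g^n=\hat g-g(\tau_n)$, and assume that

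$$\max\mathsf D_1e_g^n\le1.\tag{B.2}$$

This holds for $n=0$.

Write $B=a\Delta\hat g$. By (B.2), $\mathsf D_1\hat g\le C$. Since $h|b|\le\omega$, we obtain, for all controls,

$$|B|\le C/h,\qquad|B|\le C(1+\mathsf D_2e_g^n),\qquad|Z|\le C\big(h^{-1/2}+|B|\big).$$

Consequently,

$$k|Z|\le Ch,\qquad k\big(1+|B|+|Z|\big)^2\le C\min\big\{c_0,\ h(1+\mathsf D_2e_g^n)\big\}.\tag{B.3}$$

Let $(\hat u,\hat\pi)$ maximize $\Phi$, and let $Z_0$ be the value of $Z$ there. Define $\Phi_0=\Phi-\frac{\gamma k}2(Z-Z_0)^2$. Up to an affine function of $\pi$,

$$\Phi_0=\min_\pm\Big\{\big(1\pm\tfrac{\gamma h}2+\gamma kZ_0\big)m\Big\}-\tfrac\gamma2\Sigma.$$

For small $h$, both coefficients of $m$ exceed $1/2$. By (H1) and (H2), $\Phi_0$ is then strongly concave, with a uniform modulus. Since $\Phi_0\le\Phi$, with equality at $(\hat u,\hat\pi)$, this point also maximizes $\Phi_0$. Hence

$$\Phi(u,\pi)\le\Phi(\hat u,\hat\pi)-\big(c-Ck(1+|B|)^2\big)\big(|u-\hat u|^2+|\pi-\hat\pi|^2\big).$$

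By (B.3), the maximizer is unique if $c_0$ is small. It is therefore independent of $x$, and the solution at step $n+1$ has the same separated form.

The function $m-\frac\gamma2\Sigma+\pi\hat A$ is the sum of a strongly concave function of $u$ and a strongly concave function of $\pi$. Its maximum is $\ell_1+H(\hat A)$, attained at $(\bar u,\psi(\hat A))$.

By (B.3), the other two terms of $\Phi$ have Lipschitz constant $O(h)$ in $u$. Their size, and their Lipschitz constant in $\pi$, are at most $Ch(1+\mathsf D_2e_g^n)$. A perturbation with Lipschitz constant $L$ moves the maximizer of a strongly concave function by $O(L)$. Thus

$$\begin{aligned}|\hat u-\bar u|&\le Ch,\\ |\hat\pi-\psi(\hat A)|+|\max\Phi-\ell_1-H(\hat A)|&\le Ch(1+\mathsf D_2e_g^n).\end{aligned}\tag{B.4}$$

### B.3 The error equations

For almost every $\tau\in(\tau_n,\tau_{n+1})$, (B.2) and the boundedness of $g'$ give

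$$|\hat A-A(\tau)-a\Delta e_v^n|+h|b|(D_\pm\hat g)^2\le C\big(\mathsf D_1e_g^n+\varrho(\tau)\big).$$

Together with (B.4), this implies

$$|\hat\pi-\bar\pi(\tau)|\le C\big(\mathsf D_2e_v^n+\mathsf D_1e_g^n+h\mathsf D_2e_g^n+\varrho(\tau)\big).\tag{B.5}$$

Freezing the coefficients in time costs $O(k)$, which is covered by $\varrho$.

Write

$$H(\hat A)-H(\hat A-a\Delta e_v^n)=\tilde\pi\,a\Delta e_v^n,\qquad\tilde\pi\in[\epsilon,M].$$

Let $\varrho^n$ be the average of $\varrho$ over the step. Subtracting the integrated equations (6) from the discrete updates gives

$$e_v^{n+1}=e_v^n+k\big(\mathcal L^{\tilde\pi}e_v^n+f_v^n\big),\qquad e_g^{n+1}=e_g^n+k\big(\mathcal L^{\hat\pi}e_g^n+f_g^n\big),\tag{B.6}$$

where

$$\begin{aligned}|f_v^n|&\le C\big(\mathsf D_1e_g^n+h\mathsf D_2e_g^n+\varrho^n\big),\\|f_g^n|&\le C\big(\mathsf D_2e_v^n+\mathsf D_1e_g^n+h\mathsf D_2e_g^n+\varrho^n\big).\end{aligned}$$

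For the second bound we used (B.4), (B.5), the Lipschitz property of $K$, and the boundedness of $ag''$.

Apply Lemma 4 to both equations, and put $E_n=L\,\mathcal E(e_v^n)+\mathcal E(e_g^n)$. First choose $L$ large enough to absorb the term $\|\mathsf D_2e_v^n\|^2$ coming from $f_g^n$. Then choose $h_0$ small enough to absorb $C(L+1)h^2\|\mathsf D_2e_g^n\|^2$. This gives

$$E_{n+1}+ck\big(\|\mathsf D_2e_v^n\|^2+\|\mathsf D_2e_g^n\|^2\big)\le(1+Ck)E_n+Ck\|\varrho^n\|^2.$$

If (B.2) holds through step $n$, then $E_0=0$, (B.1) and Gronwall's lemma yield

$$E_{n+1}+k\sum_{i\le n}\big(\|\mathsf D_2e_v^i\|^2+\|\mathsf D_2e_g^i\|^2\big)\le Ch^2,\tag{B.7}$$

with $C$ independent of $n$. In particular,

$$\max\mathsf D_1e_g^{n+1}\le Ch^{-1/2}E_{n+1}^{1/2}\le Ch^{1/2}\le1$$

for small $h$. This closes the induction, so (B.4)–(B.7) hold at every step. The bound on $u^h$ is in (B.4). The bound (13) follows from (B.1), (B.5) and (B.7).

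### B.4 The values

Let $e$ be either error. Summing (B.6) over the steps gives

$$\|\sqrt\omega\,e^n\|\le Ck\sum_{i<n}\big(\|\mathsf D_2e^i\|+\|\mathsf D_1e^i\|+\|f^i\|\big)\le Ch.$$

Hence $|e^n(p_*)|\le Ch$ at some node $p_*\in[1/3,2/3]$.

Take any node $p$. For $y$ between $p$ and $p_*$, we have $\omega(y)\ge c\big(\omega(p)+(y-p)^2\big)$. The Cauchy–Schwarz inequality and (B.7) give

$$|e^n(p)-e^n(p_*)|^2\le C\,\mathcal E(e^n)\sum_{j\ge0}\frac h{\omega(p)+j^2h^2}\le Ch^2\omega(p)^{-1/2},$$

where we used $h\le\sqrt\omega$. This proves (12). ∎
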